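# Telling Structural Drift from Noise: Resolving Treatment Effects without a Propensity Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The R-learner inserts estimates of $\mathbb E[Y|X]$ and of the propensity into a partially linear outcome equation. Their errors, of sizes $r_l$ and $r_e$, leave a *structural drift* that refitting the treatment effect cannot remove. We ask whether the second stage can tell this drift from outcome noise. It can do so for the propensity's share of the drift, provided the noise has the first four moments of a Gaussian of unknown variance. A constant effect is then the extreme root of a cubic that involves no propensity. We prove that its minimax error is of order

$$n^{-1/2}+r_lr_e+\min\{r_e^2,\ \sqrt{r_l}+r_e^{1/2}n^{-1/8}\}.$$

This beats the term $r_e^2$, known to be unavoidable for general noise, exactly when $r_e\gg r_l^{1/4}+n^{-1/12}$. With an arbitrary propensity estimate, the drift itself is estimable at the minimax rate $\sqrt{r_l}+n^{-1/6}$. The propensity-free guarantees extend to heterogeneous effects. The improvement disappears if the noise kurtosis is unknown.

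## 1 Introduction

The R-learner (Robinson, 1988; Nie & Wager, 2021) estimates $l_0=\mathbb E[Y|X]$ and $e_0=\mathbb E[T|X]$, then regresses one residual on the other. Anonymous (2027) show that nuisance errors $\Delta l,\Delta e$ keep its best outcome equation at squared distance $S_{\rm PL}\approx\|\Delta l-\tau_0\Delta e\|_2^2$ from the truth. They call this distance structural drift, and observe that the worse nuisance governs it. They also introduce a *resolvability ratio* $\rho$ of signal to drift, which they compute from the true nuisances.

**Resolvability under propensity error:** Their resolvability test corrupts $\hat l$ and keeps the true propensity. Suppose instead that $\hat l$ is accurate and $\hat e$ is poor. This can happen because $l_0$ can be learned from records that have no treatment field. With exact $\hat l$ and a constant effect $\tau$, the R-learner converges to $\tau\rho/(1+\rho)$. Knowing the drift would let us undo this attenuation. The R-loss, however, reveals only the sum of the drift and the noise variance. *Can the data separate the two?*

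**Contribution I – A second stage that measures the drift:** When $\hat l$ is exact and the noise has four Gaussian moments, we show that $\tau$ is the extreme root of an observable cubic, at every value of $\rho$. We turn this identity into an estimator that tolerates error in $\hat l$ and never uses $\hat e$. If $\tau\ne0$ and $\mathrm{Var}(T|X)$ is not constant, its error is $O_p(r_l+n^{-1/2})$. We then extend the worst-case guarantee to conditional average treatment effects (CATE).

**Contribution II – The limits of resolvability:** We determine the minimax error up to constants, for all sample sizes and nuisance errors. Without a propensity model it is $\sqrt{r_l}+n^{-1/8}$, or $\sqrt{r_l}+n^{-1/6}$ for effects bounded away from zero. The hardest designs are close to a fair coin. Assuming exactly Gaussian noise gains at most logarithmic factors.

## 2 Related Works

**Black-box rates:** We use the structure-agnostic framework of Balakrishnan et al. (2023). The closest result is Theorem 3.1 of Jin et al. (2025). For binary treatment and the same two nuisances, it shows that the R-learner's rate $n^{-1/2}+r_lr_e+r_e^2$ is optimal when the shape of the outcome noise is unrestricted. That paper and Mackey et al. (2018) obtain faster rates from non-Gaussian *treatment* noise independent of $X$. For binary treatment, such independence forces a constant propensity.

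Gu et al. (2026), Gu (2026) and Hu & Simchi-Levi (2026) obtain sharp rates that separate approximation error from stochastic error. Their outcome nuisance is the baseline $l_0-\tau e_0$. When $l_0$ is easy and $e_0$ is hard, this baseline is also hard, and their product of approximation errors is again a squared propensity error. We remove that obstacle with an assumption on the *outcome* noise.

**Identification from higher moments:** One may view $T$ as a mismeasured version of $T-e_0(X)$. Identification of errors-in-variables models through non-Gaussianity goes back to Geary (1942) and Reiersøl (1950). Recent cumulant methods include Tramontano et al. (2025) and Nath & Yuan (2026). These rest on independent latent components, whereas $T-e_0(X)$ and $e_0(X)$ are dependent. Our root-$n$ regime resembles identification through heteroscedasticity (Lewbel, 2012), and our choice of an extreme root echoes Lindsay's (1989) variance estimator for normal mixtures. The identity in Proposition 3 and the resulting rates are, to our knowledge, new.

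## 3 Preliminaries: Drift, Noise and Minimax Error

We observe $n$ independent copies of $(X,T,Y)$, with $T\in\{0,1\}$ and

$$Y=l_0(X)+(T-e_0(X))\tau_0(X)+\xi,\qquad \mathbb E[\xi|X,T]=0 .$$

Under consistency and ignorability, $\tau_0$ is the CATE. We assume $\alpha\le e_0\le1-\alpha$ for a known $\alpha\in(0,1/4]$ and put $a=\alpha(1-\alpha)$. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\alpha$.

The estimates $\hat l$ and $\hat e\in[0,1]$ come from separate data and are treated as fixed. Write

$$A=T-\tfrac12,\quad v=e_0-\tfrac12,\quad U=A-v,\quad w=\tfrac14-v^2,\quad D=l_0-\hat l .$$

Then $w=\mathrm{Var}(T|X)\ge a$, and the outcome residual is $R:=Y-\hat l(X)=D+\tau_0U+\xi$. Except in Section 5.1, $\tau_0$ is a constant $\tau$.

**Assumption 1 (Four Gaussian moments).** For some unknown $\sigma^2\in[0,1]$, the first four moments of $\xi$ given $(X,T)$ are $0,\sigma^2,0,3\sigma^4$. Also, $\mathbb E[\xi^8|X,T]\le105$.

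This includes $\mathcal N(0,\sigma^2)$ noise, as in the synthetic benchmark of Anonymous (2027). Their structural drift, for the class of constant effects in $[-1,1]$, is

$$S_{\rm PL}=\min_{|t|\le1}\mathbb E\big[(R-t(T-\hat e(X)))^2\big]-\sigma^2. \tag{1}$$

**Definition 2 (Minimax error).** Fix $r_l,r_e\in[0,1]$ and $\vartheta\in[0,1/2]$. The model consists of all laws as above that satisfy Assumption 1 and

$$\vartheta\le|\tau|\le1,\qquad |D|\le1,\qquad\|D\|_2\le r_l,\qquad\|\hat e-e_0\|_2\le r_e .$$

Take the infimum of all $x$ for which some estimator has error at most $x$, with probability at least $3/4$, throughout the model. The minimax error $\mathfrak M$ is the supremum of this quantity over covariate spaces and pairs $(\hat l,\hat e)$.

The value $r_e=1$ places no restriction on $\hat e$.

## 4 Drift–Noise Analysis

For a candidate effect $t$, let $W_t=R-tA$ and define

$$M=\mathbb E[RA],\qquad s(t)=\mathbb E[RW_t],\qquad F(t)=\mathbb E[RW_t^3]-3s(t)\,\mathbb E[W_t^2].$$

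Suppose that $D=0$, and let $\bar w=\mathbb Ew$. Then $M=\tau\bar w$ gives the sign of the effect, and $s(\tau)=\sigma^2$. Second moments therefore leave a line of candidates $(t,s(t))$, along which a stronger effect means less noise. The cubic $F$ selects the right point.

**Proposition 3 (Cubic identity).** If $D=0$, then $F(\tau+\beta)=F^0(\beta)$, where

$$F^0(\beta):=3\tau^3\beta\,\mathrm{Var}(w)+6\tau^2\beta^2\,\bar w\,\mathbb E[v^2]+\tfrac12\tau\beta^3\,\bar w . \tag{2}$$

Hence $\tau$ is the largest real root of $F$ if $M>0$, the smallest real root if $M<0$, and zero if $M=0$.

*Proof.* See Appendix A.1. □

Whatever the propensity, every term of (2) is nonnegative when $\tau\beta>0$, and the last is positive. The root is simple when $w$ varies. It is triple when $e_0\equiv1/2$, which is where the slow rates come from.

## 5 The Extreme-Root Learner

A fixed tolerance of order $r_l$ would cost $r_l^{1/3}$ at a triple root. We do better by scaling the tolerance with

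$$Q(t)=\mathbb E[W_t^4]-6s(t)\,\mathbb E[W_t^2]+3s(t)^2 .$$

The quantities $M,s,F,Q$ are polynomials in $t$ and the bounded vector $\mathbf m=(\mathbb E[R^jA^k])_{0\le j\le4,\,0\le k\le1}$. Hats denote their values at an estimate $\hat{\mathbf m}$. Fix $C_0\ge1$ so that, for $\epsilon\in[0,1]$, the condition

$$\|\hat{\mathbf m}-\mathbf m\|\le\epsilon/C_0 \tag{3}$$

makes all four accurate to within $\epsilon$ on $|t|\le1$. By Chebyshev's inequality, sample moments satisfy (3) with $\epsilon=Cn^{-1/2}$ and probability at least $7/8$. Our rate bounds are trivial if this $\epsilon$ exceeds one.

**Estimator:** Let $\hat\tau$ have the largest absolute value among the $t\in[-1,1]$ satisfying

$$at^2\le t\hat M+|t|(r_l+\epsilon),\qquad \hat F(t)\le6r_l|\hat Q(t)|^{1/2}+63r_l^2+2\epsilon. \tag{4}$$

Set $\hat\tau=0$ if there is no such $t$, and set $\hat\sigma^2=\hat s(\hat\tau)$.

**Proposition 4 (Propensity-free error bounds).** Under (3), $|\hat\tau|\ge|\tau|$ and

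$$|\hat\tau-\tau|\lesssim\sqrt{r_l}+\min\{\epsilon^{1/4},(\epsilon/|\hat\tau|)^{1/3}\},\qquad|\hat\sigma^2-\sigma^2|\lesssim\sqrt{r_l}+\epsilon^{1/3}.$$

Moreover, $|\tau|^3\,\mathrm{Var}(w)\,|\hat\tau-\tau|\lesssim r_l+\epsilon$.

*Proof.* See Appendix A.2. □

Here and below, division by zero gives $\infty$.

### 5.1 Extension to CATE

Now let both the effect and the variance in Assumption 1 depend on $X$. Suppose $(\tau_0,\sigma^2)$ belongs to a known class of measurable maps into $[-1,1]\times[0,1]$, with sup-norm covering numbers $N(\cdot)$. We keep positivity and the bounds on $D$. Nothing else is assumed about $e_0$.

**Theorem 5 (Propensity-free CATE).** Let $\epsilon\in(0,1]$ satisfy $\log(8N(\epsilon))\le n\epsilon^2$. Each of the following holds with probability at least $3/4$.

1. An estimator that does not need to know $r_l$ satisfies $\|\hat\tau-\tau_0\|_4\lesssim\sqrt{r_l}+\epsilon^{1/4}$.
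2. An estimator that knows $r_l$ satisfies $\big\||\tau_0|^{1/3}(\hat\tau-\tau_0)\big\|_3+\|\hat\sigma^2-\sigma^2\|_3\lesssim\sqrt{r_l}+\epsilon^{1/3}$.

*Proof.* See Appendix A.3. □

For a bounded Lipschitz family with $P$ parameters, part 1 gives a root mean squared CATE error of order $\sqrt{r_l}+(P\log n/n)^{1/8}$.

## 6 Limits of Resolvability

Define

$$\Phi(r_l)=n^{-1/2}+r_lr_e+\min\{r_e^2,\sqrt{r_l}\}+\min\{r_e^2,\ r_e^{1/2}n^{-1/8},\ \vartheta^{-1/3}n^{-1/6}\}.$$

**Theorem 6 (Minimax rate).** For all $n,r_l,r_e,\vartheta$, we have $\mathfrak M\asymp\Phi(r_l)$. If the model is restricted to exactly Gaussian noise, then

$$\Phi\big(r_l/\log^{16}(en)\big)\lesssim\mathfrak M\lesssim\Phi(r_l).$$

*Proof.* See Appendices A.4 and A.5. □

The R-learner's rate is thus optimal precisely when $r_e\lesssim r_l^{1/4}+n^{-1/12}$. Uniform root-$n$ estimation still requires $r_e\lesssim n^{-1/4}$. Consistency, however, requires only that *one* of $r_l,r_e$ tends to zero.

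**Corollary 7 (Measuring the drift).** For $r_e=1$, the minimax error for estimating $S_{\rm PL}$ is of order $\sqrt{r_l}+n^{-1/6}$.

**Proposition 8 (The kurtosis condition is needed).** Replace $3\sigma^4$ in Assumption 1 by an unknown constant. Then $\mathfrak M\asymp n^{-1/2}+r_lr_e+r_e^2$.

*Proof.* Both are proved in Appendix A.6. □

## 7 Conclusions & Discussion

Drift caused by a poor propensity can be measured even when it cannot be fitted, and measuring it recovers the treatment effect. Four noise moments suffice, and in the worst case the fourth cannot be left unknown.

**Limitations.** Assumption 1 is substantive and excludes nondegenerate binary outcomes with heterogeneous risks. The lower bounds use $\hat e\equiv1/2$, so other first stages may permit faster rates. A logarithmic gap remains for exactly Gaussian noise. The CATE estimator searches over a net, and we do not claim that its dependence on $N$ is optimal. We report no experiments.

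## References

Anonymous. Generalized R-learner for estimating potential outcome and treatment effects. Under review, ICLR 2027.

S. Balakrishnan, E. Kennedy, L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 1983.

R. Geary. Inherent relations between random variables. *Proc. Royal Irish Academy A*, 1942.

Y. Gu. Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541, 2026.

Y. Gu, Q. Yin, T. Cai, J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.

H. Hu, D. Simchi-Levi. Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997, 2026.

J. Jin, L. Mackey, V. Syrgkanis. It's hard to be normal: The impact of noise on structure-agnostic estimation. *NeurIPS*, 2025.

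A. Lewbel. Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. *J. Bus. Econ. Statist.*, 2012.

B. Lindsay. Moment matrices: Applications in mixtures. *Ann. Statist.*, 1989.

G. Lugosi, S. Mendelson. Mean estimation and regression under heavy-tailed distributions: A survey. *Found. Comput. Math.*, 2019.

L. Mackey, V. Syrgkanis, I. Zadik. Orthogonal machine learning: Power and limitations. *ICML*, 2018.

A. Nath, M. Yuan. Linear regression beyond covariance: Latent slope spectra from higher-order cumulants. arXiv:2610.17772, 2026.

X. Nie, S. Wager. Quasi-oracle estimation of heterogeneous treatment effects. *Biometrika*, 2021.

O. Reiersøl. Identifiability of a linear relation between variables which are subject to error. *Econometrica*, 1950.

J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart. Semiparametric minimax rates. *Electron. J. Statist.*, 2009.

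P. Robinson. Root-N-consistent semiparametric regression. *Econometrica*, 1988.

D. Tramontano, Y. Kivva, S. Salehkaleybar, M. Drton, N. Kiyavash. Causal effect identification in lvLiNGAM from higher-order cumulants. arXiv:2506.05202, 2025.

Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 2020.

## A Proofs

### A.1 Proof of Proposition 3

We first allow general $D$. Put $t=\tau+\beta$ and

$$G=-\tau v-\beta A,\qquad R^\circ=D+\tau U,\qquad W^\circ=D+G,$$

so that $R=R^\circ+\xi$ and $W_t=W^\circ+\xi$. By Assumption 1, the noise adds:

- $\sigma^2$ to both $\mathbb E[R^\circ W^\circ]$ and $\mathbb E[W^{\circ2}]$;
- $3\sigma^2(\mathbb E[R^\circ W^\circ]+\mathbb E[W^{\circ2}])+3\sigma^4$ to $\mathbb E[R^\circ W^{\circ3}]$;
- $6\sigma^2\mathbb E[W^{\circ2}]+3\sigma^4$ to $\mathbb E[W^{\circ4}]$.

These additions cancel in $F$ and in $Q$. Both may therefore be computed from $(R^\circ,W^\circ)$.

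For any $\phi$, we have $\mathbb E[U\phi(A)|X]=w\{\phi(\frac12)-\phi(-\frac12)\}$. Thus

$$\mathbb E[UG|X]=-\beta w,\quad \mathbb E[UG^2|X]=2\tau\beta vw,\quad\mathbb E[UG^3|X]=-w(3\tau^2\beta v^2+\beta^3/4). \tag{5}$$

Also $\mathbb E[G^2|X]=(\tau^2+2\tau\beta)v^2+\beta^2/4$. For $D=0$, substitution gives

$$F(t)=3\tau^3\beta\,(\bar w\,\mathbb E[v^2]-\mathbb E[wv^2])+6\tau^2\beta^2\bar w\,\mathbb E[v^2]+\tfrac12\tau\beta^3\bar w .$$

The expression in parentheses is $\mathrm{Var}(w)$, because $v^2=\frac14-w$. The claim about roots follows since $F^0(0)=0$ and $F^0(\beta)>0$ when $\tau\beta>0$. □

### A.2 Proof of Proposition 4

**Step 1: the truth is feasible.** Since $M=\tau\bar w+\mathbb E[Dv]$, the first constraint in (4) holds at $\tau$.

At $t=\tau$, the variable $W^\circ=g:=D-\tau v$ depends only on $X$, and $|g|\le3/2$. Put $\gamma=\|g^2\|_2$. Then

$$F(\tau)=\mathbb E[Dg^3]-3\mathbb E[Dg]\,\mathbb E[g^2]\le6r_l\gamma,\qquad Q(\tau)\ge\gamma^2-9r_l\gamma .$$

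The second inequality implies $\gamma\le|Q(\tau)|^{1/2}+9r_l$. Hence

$$\hat F(\tau)\le6r_l|\hat Q(\tau)|^{1/2}+6r_l\sqrt\epsilon+54r_l^2+\epsilon .$$

As $6r_l\sqrt\epsilon\le9r_l^2+\epsilon$, the second constraint holds too. So $|\hat\tau|\ge|\tau|$.

**Step 2: sign and size.** Put $t=\hat\tau$ and $\beta=t-\tau$, so that $|\beta|\le2|t|$. If $t=0$, then $\beta=0$. Otherwise (4) gives

$$a|t|\le\mathrm{sgn}(t)\,\tau\bar w+2(r_l+\epsilon).$$

If $\mathrm{sgn}(t)\tau\le r_l+\epsilon$, then $|\beta|\lesssim r_l+\epsilon$, which implies every claimed bound on $\beta$. In Steps 3–5 we may therefore assume $\tau\beta\ge0$ and $|\beta|\le|t|\le3|\tau|/a$.

**Step 3: the signal.** Let $\Lambda=\tau^2\|v^2\|_2+\tau\beta+\beta^2$. Apply the AM–GM inequality to the first term of (2) and half of the third:

$$F^0(\beta)\ge\tau^2\beta^2\big(\sqrt{3a\,\mathrm{Var}(w)}+6a\,\mathbb E[v^2]\big)+\tfrac a4\tau\beta^3\gtrsim\beta^2\Lambda .$$

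The last step uses $\|v^2\|_2^2=\mathrm{Var}(w)+(\mathbb E[v^2])^2$ and $|\beta|\lesssim|\tau|$.

**Step 4: the perturbation.** Expand $F(t)$ in $D$. The terms free of $D$ give $F^0(\beta)$. Terms of degree two or more are $O(r_l^2)$, since $D,U,G$ are bounded. The linear terms are

$$\mathbb E[DG^3]-3\mathbb E[DG]\,\mathbb E[G^2]+3\tau\mathbb E[DUG^2]-6\tau\mathbb E[UG]\,\mathbb E[DG].$$

The first two are $O(r_l\Lambda)$ because $\|G^2\|_2\le2\Lambda$. The last two are $O(r_l\tau\beta)$ by (5). Thus $|F(t)-F^0(\beta)|\lesssim r_l\Lambda+r_l^2$.

Next, $\mathbb E[R^\circ W^\circ]=-\tau\beta\bar w+O(r_l)$, so

$$|Q(t)|^{1/2}\lesssim\|W^{\circ2}\|_2+|\mathbb E[R^\circ W^\circ]|\lesssim\Lambda+r_l.$$

The second constraint in (4) now yields

$$F^0(\beta)\lesssim r_l\Lambda+r_l^2+\epsilon. \tag{6}$$

Since $\Lambda$ is bounded, (2) and (6) prove the final claim of the proposition.

**Step 5: conclusion.** Steps 3 and 4 give $\beta^2\Lambda\le C_1(r_l\Lambda+r_l^2+\epsilon)$ for some $C_1\ge1$. If $\beta^2>4C_1r_l$, then $\Lambda\ge r_l$, and the first two terms on the right total at most $\beta^2\Lambda/2$. In that case

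$$|t||\beta|^3\le\beta^2\Lambda\le2C_1\epsilon.$$

Together with $|\beta|\le2|t|$, this proves the bound on $\hat\tau$.

Finally, in all cases $s(t)=\sigma^2+\mathbb E[Dg]-\beta M$ and $|M|\le|t|+r_l$. Therefore $|\hat\sigma^2-\sigma^2|\lesssim\epsilon+r_l+|t\beta|\lesssim\sqrt{r_l}+\epsilon^{1/3}$. □

### A.3 Proof of Theorem 5

We turn Proposition 4 into pairwise tests and combine them in the manner of Birgé (1983).

**Comparing two models.** Take two constant-effect models with parameters $p=(\tau,\sigma^2)$ and $p'=(\tau',\sigma'^2)$. Put $d=\|\mathbf m-\mathbf m'\|$ and $r^2=\mathbb E[D^2]+\mathbb E'[D^2]$. Then

$$|\tau-\tau'|\lesssim\sqrt r+d^{1/4},\qquad|\tau'|^{1/3}|\tau-\tau'|+|\sigma^2-\sigma'^2|\lesssim\sqrt r+d^{1/3}.$$

This is trivial if $C_0d>1$. Otherwise, run (4) with $\hat{\mathbf m}=\mathbf m$, tolerance $C_0d$ and outcome error $\min(r,1)$. Proposition 4 applies to the same output under both models, and the triangle inequality gives the claim.

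For every $\lambda>0$ we have $r^{3/2}\le\lambda r^2+\lambda^{-3}$. Hence, for small $c$,

$$\omega(p,p')\le d+\lambda r^2 \tag{7}$$

holds for each of the following choices:

1. $\omega=c|\tau-\tau'|^4$, with $\lambda=1$.
2. $\omega=c(|\tau'||\tau-\tau'|^3+|\sigma^2-\sigma'^2|^3)-\lambda^{-3}$, with $\lambda^{-1}=\sqrt{r_l}+\epsilon^{1/3}$.

**Pointwise tests.** Let $\zeta=(v,D)$ range over $[\alpha-\frac12,\frac12-\alpha]\times[-1,1]$. Let $\mathbf m(p,\zeta)$ be the conditional moment vector, a polynomial in $(p,\zeta)$. For fixed $p$, the convex hull of the points $(\mathbf m(p,\zeta),D^2)$ is compact, and each of its points comes from a constant-effect model.

Write $d=\max_{\|z\|\le1}z\cdot(\mathbf m'-\mathbf m)$ in (7), and apply the minimax theorem on the two hulls. This gives $z=z(p,p')$ with $\|z\|\le1$ such that, for all $\zeta$,

$$z\cdot\mathbf m(p,\zeta)-b\le\lambda D^2,\qquad z\cdot\mathbf m(p',\zeta)-b\ge\omega(p,p')-\lambda D^2, \tag{8}$$

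where $b=b(p,p')=\max_\zeta\{z\cdot\mathbf m(p,\zeta)-\lambda D^2\}$. Since $D=0$ is allowed, $|b|\le C$ uniformly in $\lambda$.

**Selection.** By rounding, choose a $2\epsilon$-net of at most $N(\epsilon)$ maps that each take finitely many values. Let $p_*$ be an element within $2\epsilon$ of $p_0=(\tau_0,\sigma^2)$. For net elements $p,p'$, define

$$\psi_{p,p'}=z(p(X),p'(X))\cdot(R^jA^k)_{j,k}-b(p(X),p'(X)).$$

These variables have bounded second moments. Conditioning on $X$ and using (8),

$$\mathbb E\psi_{p_*,p'}\le\lambda r_l^2+C\epsilon,\qquad\mathbb E\psi_{p,p_*}\ge\mathbb E\,\omega(p(X),p_*(X))-\lambda r_l^2-C\epsilon .$$

Median-of-means estimates the mean of such a variable within $C\sqrt{\log(1/\eta)/n}$ with probability $1-\eta$ (Lugosi & Mendelson, 2019). By a union bound, all the estimates $\hat\psi_{p,p'}$ are accurate to $C\epsilon$ with probability $3/4$.

Let $\hat p$ minimize $\max_{p'}\hat\psi_{p,p'}$. Then $\hat\psi_{\hat p,p_*}\le\max_{p'}\hat\psi_{p_*,p'}$, so

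$$\mathbb E_X\,\omega(\hat p(X),p_*(X))\le2\lambda r_l^2+C\epsilon .$$

Replacing $p_*$ by $p_0$ costs another $C\epsilon$. The two choices of $(\omega,\lambda)$ give the two claims. □

### A.4 Proof of Theorem 6: Upper Bound

Let $\tilde T=T-\hat e(X)$. Then $\mathbb E[\tilde T^2]\ge a$ and

$$|\mathbb E[(R-\tau\tilde T)\tilde T]|=|\mathbb E[(D+\tau(\hat e-e_0))(\hat e-e_0)]|\le r_lr_e+|\tau|r_e^2 .$$

By Chebyshev's inequality, the R-learner clipped to $[-1,1]$ has error $\lesssim n^{-1/2}+r_lr_e+|\tau|r_e^2$ with probability $7/8$.

Compute $\hat\tau$ from (4) with $\epsilon=Cn^{-1/2}$, and let $u=|\hat\tau|$. Return the R-learner if $ur_e^2\le\sqrt{r_l}+(\epsilon/u)^{1/3}$, and return $\hat\tau$ otherwise. With probability $3/4$, we have $u\ge|\tau|$ and the error is

$$\lesssim n^{-1/2}+r_lr_e+\min\{r_e^2,\sqrt{r_l}\}+\min\{ur_e^2,(\epsilon/u)^{1/3}\}.$$

The last minimum is at most $r_e^2$ and at most $(\epsilon/\vartheta)^{1/3}$. It is also at most the weighted geometric mean $(ur_e^2)^{1/4}(\epsilon/u)^{1/4}=r_e^{1/2}\epsilon^{1/4}$. □

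### A.5 Proof of Theorem 6: Lower Bounds

A *latent model* specifies $\tau$, a law for $\zeta=(v,D)$, and a noise law given $(\zeta,A)$. It sets $\mathbb P(A=\pm\frac12|\zeta)=\frac12\pm v$ and $R=D+\tau(A-v)+\xi$. Call it *admissible* if Assumption 1 holds and

$$\vartheta\le|\tau|\le1,\quad|v|\le\tfrac14,\quad|D|\le1,\quad\|v\|_2\le r_e,\quad\|D\|_2\le r_l.$$

The first lemma is a standard randomization argument (cf. Robins et al., 2009).

**Lemma 9.** Suppose two admissible models give laws of $n$ copies of $(A,R)$ within total variation $1/4$. Then $\mathfrak M$ is at least half the distance between their effects.

*Proof.* Take $X$ uniform on $[0,1)$, $\hat l=0$ and $\hat e=1/2$. For either model, let $\Gamma$ map the uniform law to the law of $\zeta$. With independent uniform $\theta_0,\dots,\theta_{k-1}$, set

$$\zeta(x)=\Gamma\big((kx+\theta_{\lfloor kx\rfloor})\bmod1\big).$$

For every $\theta$, the variable $\zeta(X)$ has the prescribed law, so Definition 2 is satisfied.

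Now average over $\theta$. Given covariates in distinct cells, the pairs $(A_i,R_i)$ are independent draws from the latent model. The two mixtures are therefore within total variation $1/4+n^2/k<1/2$ for large $k$. Two disjoint events cannot have probability $3/4$ under one mixture each. □

Let $\xi_0\sim\mathcal N(0,\frac12)$ have density $\varphi$, and let $Z$ be standard normal. Both are independent of all other variables. We use $\mathbb E|Z|^j\le\sqrt{j!}$. The next identity is also standard (cf. Wu & Yang, 2020).

**Lemma 10.** Suppose $\mathbb E|H|^j$ and $\mathbb E|H'|^j$ are at most $2^{-j}\sqrt{j!}$ for all $j$. The densities $f,f'$ of $H+\xi_0$ and $H'+\xi_0$ satisfy

$$\int\frac{(f-f')^2}{\varphi}=\sum_j\frac{2^j(\mathbb EH^j-\mathbb EH'^j)^2}{j!}.$$

*Proof.* Expand $\varphi(y-x)/\varphi(y)=\sum_j(\sqrt2x)^jh_j(y)/\sqrt{j!}$ in orthonormal Hermite polynomials. The moment bound allows termwise expectation. Apply Parseval's identity. □

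**Lemma 11 (A hidden propensity that imitates noise).** For $0<r\le1/16$, put $\beta=4r^2$, $\delta=r^2-4r^4$ and $x^2=3r^2-8r^4$. Let $v=\pm x$ with probability $r^2/(2x^2)$ each, and $v=0$ otherwise. Define

$$B_\pm=\mp\beta/2+\sqrt\delta Z,\qquad d_j^\pm=\mathbb E[B_\pm^j]-\mathbb E[(-v)^j\,|\,A=\pm\tfrac12].$$

Then $d_j^\pm=0$ for $j\le3$, and $|d_j^\pm|\le C(2r)^{\max(j,6)}\sqrt{j!}$ for all $j$.

*Proof.* By symmetry, consider the plus sign. The conditional moments are $\mathbb E[(1+2v)(-v)^j]$. The first four are

$$-2r^2,\qquad r^2,\qquad-6r^4+16r^6,\qquad3r^4-8r^6.$$

The variable $B_+$ has the same first three moments, and its fourth is $3r^4-32r^8$. Both fifth moments are $O(r^6)$. For $j\ge6$, use $|v|\le2r$ and $\|B_+\|_j\le2r(j!)^{1/(2j)}$. □

We now give one pair of models for each term of $\Phi$, omitting terms that are zero.

**Pair I: $n^{-1/2}$.** Take $v=D=0$, noise $\xi_0$, and effects $1$ and $1-c/\sqrt n$. Pinsker's inequality and Lemma 9 apply.

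**Pair II: the last term of $\Phi$.** Fix a positive $u\in[2\vartheta,1]$, and use the quantities in Lemma 11. Both models have Gaussian noise and $D=0$.

- Model 1 has effect $u$, the three-point $v$, and variance $\frac12$.
- Model 0 has effect $u(1-\beta)$, $v=0$, and variance $\frac12+u^2\delta$.

Each arm has probability $1/2$. Within an arm, $R-uA$ is distributed as $-uv+\xi_0$ in Model 1 and as $uB_\pm+\xi_0$ in Model 0. Call the densities $f^1$ and $f^0$. Lemmas 10 and 11 give $\int(f^1-f^0)^2/\varphi\lesssim u^8r^{12}$. Also

$$\sup\varphi/f^0=\sqrt{1+2u^2\delta}\;e^{\beta^2/(8\delta)}\le C .$$

So the $\chi^2$ divergence per observation is $O(u^8r^{12})$. Take $r^2=c\min\{r_e^2,u^{-4/3}n^{-1/6}\}$. Lemma 9 gives

$$\mathfrak M\gtrsim\min\{ur_e^2,\ u^{-1/3}n^{-1/6}\}.$$

Choosing $u$ as the point of $[2\vartheta,1]$ nearest to $r_e^{-3/2}n^{-1/8}$ gives the last term of $\Phi$.

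**Moment matching for the remaining pairs.** Let $\nu_+,\nu_-$ be measures of mass $1/2$ on $[-\frac18,\frac18]$. They define a latent model as follows. Draw $g\sim\nu_++\nu_-$ and set

$$v=\frac{d\nu_+}{d(\nu_++\nu_-)}(g)-\frac12,\qquad D=g+\tau v .$$

Then $R=g+\tau A+\xi$, and $\nu_\pm$ is the law of $g$ restricted to $A=\pm\frac12$.

Model 1 will have effect $1$ and Gaussian noise of variance $\frac12$. Model 0 will have effect $1-\beta$ and Gaussian noise of variance $\frac12+\delta$, where $\beta\le\frac14$ and $\delta\le\frac1{16}$. Put $J_\pm\phi(g)=\mathbb E\phi(g\mp\beta/2+\sqrt\delta Z)$. We will arrange that

$$\nu_\pm^1(\phi)=\nu_\pm^0(J_\pm\phi)\quad\text{for all polynomials $\phi$ of degree at most }K, \tag{9}$$

where $K\ge4$. Let $f^0,f^1$ be the densities of $R-A$ in either arm. Lemma 10 then gives $\int(f^1-f^0)^2/\varphi\le4\cdot2^{-K}$. By Cauchy–Schwarz,

$$\int(1+y^8)|f^1-f^0|\,dy\le C2^{-K/2}. \tag{10}$$

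*For exactly Gaussian noise,* take $K=\lceil C\log(en)\rceil$. Then (10) allows us to apply Lemma 9.

*Under Assumption 1,* a large constant $K$ suffices, because we may alter the noise. In each arm, let $b^+$ and $b^-$ be the positive and negative parts of $f^0-f^1$. By (9), they have equal moments of orders $0$ to $4$. Let $\chi$ be the polynomial of degree at most four on $[-1,1]$, extended by zero, that has these same moments. By (10), $\|\chi\|_\infty\le C2^{-K/2}$.

Add $b^+-\chi$ to the conditional density of $R-A$ given $(\zeta,A)$ in Model 1. Add $b^--\chi$ to it in Model 0. The original Gaussian densities are uniformly bounded below on $[-1,1]$, so for large $K$ the results are densities. Their first four moments are unchanged, and the eighth noise moment is at most $105(9/16)^4+C2^{-K/2}\le105$. The two laws of $(A,R)$ are now identical, because $f^1+b^+=f^0+b^-$.

To arrange (9), we use two facts about polynomials of degree at most $K$ on $[-h,h]$. Let $\|\cdot\|$ be the sup norm and $\mathsf U$ the uniform law on this interval, and put $L=K^2/h$.

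* **(a)** Markov's inequality gives $\|\phi'\|\le L\|\phi\|$. Since $J_\pm=\exp(\mp\frac\beta2\partial+\frac\delta2\partial^2)$, we get $\|J_\pm\phi-\phi\|\le(\beta L+\delta L^2)\|\phi\|$ whenever $\beta L+\delta L^2\le2$.
* **(b)** A linear functional of norm at most $\gamma$ equals $\phi\mapsto\mathsf U(\kappa\phi)$ for a polynomial $\kappa$ with $\|\kappa\|\le(K+1)^2\gamma$. To see this, expand in orthonormal Legendre polynomials, whose sup norms are $\sqrt{2j+1}$.

**Pair III: $\min\{r_e^2,\sqrt{r_l}\}$.** We start from Pair II with $u=1$ and hide its moment discrepancy in a rare subpopulation. Take $h=1/8$ and

$$\beta=4r^2=c\min\{r_e^2,\sqrt{r_l}/L^4\},\qquad\delta=r^2-4r^4,\qquad q=\beta^2L^4\le c\beta .$$

Let $\mu_\pm$ be the law of $-v$ from Lemma 11, restricted to $A=\pm\frac12$. Let $\mathsf P_0$ be the point mass at zero, and let $\pi_\pm(dg)=(\frac12\mp g)\mathsf U(dg)$. Set

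$$\nu_\pm^0=\tfrac{1-q}2\mathsf P_0+q\pi_\pm,\qquad\nu_\pm^1=(1-q)\mu_\pm+q\pi_\pm+\kappa_\pm\mathsf U .$$

Condition (9) becomes

$$\mathsf U(\kappa_\pm\phi)=\frac{1-q}2\sum_{j=4}^K\frac{\phi^{(j)}(0)}{j!}d_j^\pm+q\,\pi_\pm(J_\pm\phi-\phi).$$

For small $c$ we have $2rL\le1/2$. Lemma 11 and (a) then bound the right side by $C\beta^3L^6\|\phi\|$. By (b), there are solutions with $\|\kappa_\pm\|\le Cq\beta L^3$. Taking $\phi=1$ shows $\mathsf U(\kappa_\pm)=0$. As $\beta L^3\le c$, the measures $\nu_\pm^1$ are positive and have mass $1/2$.

It remains to check admissibility. On the atoms, $D=0$ in both models. The continuous part has mass $q$. On it, Model 0 has $v=-g$ and $D=\beta g$, while Model 1 has $v=-g+O(\beta L^3)$ and $D=O(\beta L^3)$. For small $c$, both models therefore satisfy $|v|\le1/4$, $|D|\le1$ and

$$\mathbb E[v^2]\le r^2+q\le r_e^2,\qquad\mathbb E[D^2]\le C\beta^4L^{10}\le r_l^2 .$$

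Hence $\mathfrak M\gtrsim\min\{r_e^2,\sqrt{r_l}/K^8\}$.

**Pair IV: $r_lr_e$.** If $r_l<r_e$, Pair III already gives $\mathfrak M\gtrsim r_lr_e/K^{16}$. Otherwise take

$$h=r_l/8,\qquad\delta=0,\qquad\beta=cr_lr_e/K^4,\qquad\nu_\pm^0=\mathsf U/2.$$

By (a) and (b), condition (9) has a solution $\nu_\pm^1=(\frac12+\kappa_\pm)\mathsf U$ with $\|\kappa_\pm\|\le16cr_e$. For small $c$, both models have $|v|\le r_e/4$ and $|D|\le r_l/8+r_e/4\le r_l$. Thus $\mathfrak M\gtrsim r_lr_e/K^4$.

Together, the four pairs give $\mathfrak M\gtrsim\Phi(r_l/K^{16})$. The two choices of $K$ prove the two lower bounds. □

### A.6 Proofs of Corollary 7 and Proposition 8

**Corollary 7.** The minimum empirical R-loss estimates the first term of (1) at rate $n^{-1/2}$. Subtracting $\hat\sigma^2$ and using Proposition 4 gives the upper bound.

For the lower bound, use Pair II with $u=1$ and Pair III. Within each pair, the moments of $R$ in each arm agree through order two. With $\hat e=1/2$, the first term of (1) therefore agrees. The two drifts thus differ by $\delta$, which has order $n^{-1/6}$ in Pair II and $\sqrt{r_l}$ in Pair III. The drift does not depend on $\theta$, so the proof of Lemma 9 applies to it. □

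**Proposition 8.** The R-learner bound in Appendix A.4 does not use the kurtosis, and gives the upper bound. Theorem 6 gives the lower bound $n^{-1/2}+r_lr_e$.

For the term $r_e^2$, take Model 1 of Pair II with $u=1$ and $r=r_e/16$. Define a second model with $v=D=0$ and effect $1-\beta$. In arm $A=\pm\frac12$, give its noise the conditional law of $-v\pm\beta/2+\xi_0$ under Model 1.

By Lemma 11, the first three moments of this noise are $0,\frac12+\delta,0$. By symmetry, its fourth moment is the same in both arms. Its eighth moment is below $105$ by Minkowski's inequality. The two models give identical laws of $(A,R)$, and their effects differ by $r_e^2/64$. The proof of Lemma 9 completes the argument. □
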